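# A SHARP √K NOISE TERM FOR SEQUENTIAL SPLIT FEDERATED LEARNING WITH LIPSCHITZ HESSIANS AND SMALL STEPSIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the sequential variant of split federated learning (SFL-V2), $K$ clients train their own copies of the early layers and take turns updating one shared copy of the later layers. Known nonconvex guarantees at stepsize $\eta$ contain a noise term of order $\eta K^2$ or, at best, $\eta K$. We determine the true order of this term for sufficiently small constant stepsizes, assuming a Lipschitz Hessian and stochastic gradients with bounded fourth moments. Up to absolute constants, it is

$$\eta\big[L(\sigma_s^2+\sigma_c^2/K)+\chi(\sigma_c\sigma_s+\sqrt K\,\sigma_s^2)\big].$$

Here $L$ is the smoothness, $\chi$ bounds the Hessian block that crosses the cut, and $\sigma_c^2,\sigma_s^2$ are the client-side and server-side gradient variances. For fixed $\chi,\sigma_c,\sigma_s>0$, the best constant stepsize therefore gives a rate of order $K^{1/4}/\sqrt T$ as the number of iterations $T$ tends to infinity. The lower bounds use at most six parameters and need the Hessian's Lipschitz constant to exceed a threshold independent of $K$. They attain the growth in $K$ by keeping the algorithm on the stable subspace of a saddle. We also show that a little independent isotropic noise on the server removes this growth, and we find the exact leading constant in that case.

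## 1 Introduction

Split federated learning (SFL) divides a network at a cut layer between clients and a server (Thapa et al., 2022). In SFL-V1 the server keeps one copy of its layers per client. In SFL-V2 it keeps a single copy, which the clients update in turn. The server-side model then takes $K$ steps for every step of the averaged client-side model.

Anonymous (2027) recently analyzed this imbalance through a compositional formulation. Let $\mathcal G_T$ be the expected squared gradient norm of the global objective $F$, averaged over $T$ iterations. Their Theorem 4.7 states that SFL-V2 with synchronization period $p$ satisfies

$$\mathcal G_T\le \frac{2\Delta}{\eta T}+\eta L_FC_f^2\,(C_g^2+K^2)+\eta^2L_F^2C_f^2\Big(p^2KC_g^2+\frac{K^3}{3}\Big).\tag{1}$$

Here $\Delta$ is the initial gap, $L_F$ is the smoothness, and $C_f,C_g$ bound the derivatives of the server-side and client-side maps. The middle term sets the leading constant of the $1/\sqrt T$ rate. That paper bases its comparison of the two variants on this term.

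We ask how far the term can be lowered. **For objectives with Lipschitz Hessians, bounded fourth gradient moments and small stepsizes, $K^2$ can be replaced by $\sqrt K$ and by nothing of smaller order.**

**Why a square root?** The following heuristic is made precise in Sec. 4. Take the loss $\chi x_cx_s$, with one parameter on each side of the cut. Its stable mode relaxes at rate $\eta\sqrt K\chi$ per iteration, the geometric mean of the two sides' speeds. The server receives noise of variance $K\eta^2\sigma_s^2$ per iteration. If only the stable mode is excited, $x_s$ has variance of order $\eta\sqrt K\sigma_s^2/\chi$. The client-side gradient $\chi x_s$ then has second moment of order $\eta\sqrt K\chi\sigma_s^2$.

**Technical challenges.** A descent argument with potential $F$ pays for $K$ noisy server steps per iteration, so it stops at a factor $K$. The upper bound needs a different potential. For the lower bound, sequential updates and local steps leak noise into the unstable mode, and any leak grows exponentially. We must cancel the leak exactly while keeping the samples i.i.d. and the sample losses smooth.

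We prove three results, with the restrictions stated in Sec. 4.

- **Upper bound (Sec. 4.2).** The noise term has at most the order displayed in the abstract. This holds for heterogeneous clients and every $p$, once $\eta$ is below an inverse-polynomial, dimension-free threshold.
- **Matching lower bound (Secs. 4.3 and 5).** Every part of that expression is necessary. When $\chi=L$ and $\sigma_c^2=K\sigma_s^2$, the constants match too, and the exact amplification of $L(\sigma_s^2+\sigma_c^2/K)$ is $(K+1)/(2\sqrt K)$.
- **A remedy (Sec. 4.2).** If the gradient noise has an independent isotropic server-side component, both terms containing $\chi$ disappear.

Sec. 2 compares earlier bounds, Sec. 3 fixes notation, and Sec. 6 lists limitations. Proofs are in the appendix.

## 2 Related Work

**Theory for SFL.** Han et al. (2024) and Anonymous (2027) obtain nonconvex noise terms quadratic in $K$. The best dependence we know is linear and is due to Liang et al. (2026, Table 1). They use gradient-energy constants $B_c,B_s$ in place of variances, and each client takes its local steps consecutively. For convex losses they find the weighting $B_s+B_c/K$, which is the analogue of our first term. Dachille et al. (2024) show that SFL-V1 is FedAvg at every cut.

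Table 1: The term linear in $\eta$ in nonconvex bounds for SFL-V2.

| Work | Dependence on $K$ | Needs Lipschitz Hessian | Matching lower bound |
|---|---|---|---|
| Han et al. (2024) | $K^2$ | no | no |
| Anonymous (2027) | $K^2$ | no | no |
| Liang et al. (2026) | $K$ | no | no |
| This work | $\sqrt K$ | yes | yes |
| This work, with isotropic server noise | $1$ | yes | yes |

**Theory for SGD.** For plain SGD, the analysis of Ghadimi and Lan (2013) gives the leading term $\sigma\sqrt{2L\Delta/T}$, which Drori and Shamir (2020) match up to a constant. We borrow two devices from the latter: a coordinate with constant slope, and stepsize-dependent bumps that are flat at the iterates. Scott et al. (2025) bound noise floors of preconditioned SGD under strong convexity or a local PL condition.

It is classical that noise in unstable directions drives SGD away from saddles (Pemantle, 1990; Ge et al., 2015). We use that effect to improve a first-order guarantee. Our potential is a perturbed Lyapunov function in the sense of Kushner and Yin (2003).

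## 3 Formulation

### 3.1 Objective and Algorithm

Write $x=(x_c,x_s)$, and let $P_c,P_s$ be the projections onto the client-side and server-side coordinates. Client $k$ has loss $F^{(k)}(x)=\mathbb E_\xi F^{(k)}(x;\xi)$, and $F=\frac1K\sum_kF^{(k)}$. In the compositional formulation, $F^{(k)}(x;\xi)=f^{(k)}(g^{(k)}(x_c;\xi),x_s;\xi)$. All norms are Euclidean or operator norms.

We study Algorithm 2 of Anonymous (2027). All copies start at $x_0$. In iteration $t$, the clients act in the order $k=1,\dots,K$:

1. Client $k$ pairs its block with the current server block to form $y_t^{(k)}$.
2. A fresh sample gives $z_t^{(k)}=\nabla F^{(k)}(y_t^{(k)};\xi_t^{(k)})$.
3. The client's block moves by $-\eta P_cz_t^{(k)}$, and the server's block moves by $-\eta P_sz_t^{(k)}$.

The client blocks are averaged after every $p$ iterations. Let $\hat x_t$ consist of the mean client block and the server block at the start of iteration $t$. As that paper observes,

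$$\hat x_{t+1}=\hat x_t-\frac\eta K D\sum_{k=1}^Kz_t^{(k)},\qquad D:=P_c+KP_s.\tag{2}$$

The criterion is $\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\hat x_t)\|^2$.

### 3.2 The Noise Gain of a Hessian

In the coordinates $w=D^{-1/2}x$, a Hessian $H$ becomes $A=D^{1/2}HD^{1/2}$. Decompose $A=A_+-A_-$ with $A_\pm\succeq0$ and $A_+A_-=0$. Define the *noise gain*

$$J_H(v):=2\int_0^\infty\big\|D^{-1/2}A_+e^{-tA_+}v\big\|^2\,dt .\tag{3}$$

It measures the squared gradient, in the original coordinates, that accumulates while the stable part of a perturbation $v$ decays. We call the range of $A_+$ the *stable subspace*, and write $v_c=P_cv$ and $v_s=P_sv$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** Each $F^{(k)}$ is $L$-smooth, and $F(x_0)-\inf F\le\Delta$. The Hessian of $F$ is $\rho$-Lipschitz and satisfies $\|P_s\nabla^2F(x)P_c\|\le\chi$ for all $x$, where $0\le\chi\le L$.

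**Assumption 4.2 (Gradient moments).** For all $k$ and $x$, the gradient $z=\nabla F^{(k)}(x;\xi)$ is unbiased and $\mathbb E\|z\|^4\le G^4$. Moreover, $\mathbb E\|P_c(z-\mathbb Ez)\|^2\le\sigma_c^2$ and $\mathbb E\|P_s(z-\mathbb Ez)\|^2\le\sigma_s^2$, where $\sigma_c,\sigma_s>0$.

**Assumption 4.3 (Isotropic server component; used only where stated).** There is $\mu>0$ such that $\operatorname{Cov}(z)\succeq\mu^2P_s$ for all $k$ and $x$.

Relative to Anonymous (2027), Assumptions 4.1–4.2 add only the Lipschitz Hessian and the fourth moment. In their notation one may take $L=L_F$ and $\chi=L_fC_g(\omega)$, where $\omega$ encodes the cut. Indeed, $\nabla_{x_s}f^{(k)}$ is $L_f$-Lipschitz and $g^{(k)}$ is $C_g(\omega)$-Lipschitz.

Set

$$\sigma^2=\sigma_s^2+\frac{\sigma_c^2}{K},\qquad \kappa=\frac{K+1}{2\sqrt K},\qquad \Lambda_\star=L\sigma^2+\chi\big(\sigma_c\sigma_s+\sqrt K\sigma_s^2\big).$$

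**Lemma 4.4.** *Let $H$ be symmetric with $\|H\|\le L$ and $\|P_sHP_c\|\le\chi$. For every $v$,*

$$J_H(v)\le\min\big\{\kappa L,\ L+\kappa\chi,\ L+\sqrt K\|A_-P_s\|\big\}\,\|v\|^2,\tag{4}$$

$$J_H(v)\le3L\|v\|^2+2\sqrt K\chi\big(\|v_s\|^2+\|v_c\|\|v_s\|\big)+2\|v\|\|A_-v\|.\tag{5}$$

See Appendix B. The number $\kappa$ is the constant in Kantorovich's inequality for $D$.

### 4.2 Upper Bound for SFL-V2

Our potential subtracts from $F$ a truncated quadratic form in the gradient. The next result supplies its matrix.

**Proposition 4.5 (Corrector).** *Let $\delta>0$, $\epsilon\in(0,1)$ and $\nu=\epsilon/(K^2L)$. To each symmetric $H$ with $\|H\|\le L$ one can assign a symmetric $N$, with $\nu I\preceq N\preceq(\nu+\delta^{-1}+2KL\delta^{-2})I$, such that*

$$I-\tfrac12(AN+NA)\succeq(1-\epsilon)D^{-1},\tag{6}$$

$$v^\top(A-ANA)v\le J_H(v)+7\delta\|v\|^2-2\|v\|\|A_-v\|-\delta^{-2}v^\top A_-^3v\quad\text{for all }v.\tag{7}$$

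*The matrices assigned to $H$ and $H'$ satisfy*

$$\|N-N'\|\le3\delta^{-2}\big(2KL\|A-A'\|\big)^{1/2}.\tag{8}$$

See Appendix C. Eq. 6 preserves descent, while Eq. 7 lowers the price of noise from $v^\top Av$ to about $J_H(v)$.

**Theorem 4.6 (Upper bound).** *Suppose Assumptions 4.1–4.2 hold. Let $\Lambda$ be one of the following:*

- *(a) $3\Lambda_\star$;*
- *(b) $\min\{\kappa L,\,L+\kappa\chi\}\,\sigma^2$;*
- *(c) $L\sigma^2$, provided that Assumption 4.3 also holds.*

*For every $\epsilon\in(0,1)$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and $T\ge1$,*

$$\mathcal G_T\le(1+\epsilon)\Big(\frac{\Delta}{\eta T}+\frac{\eta\Lambda}{2}\Big).\tag{9}$$

*One can take $1/\eta_0$ polynomial in $K,p,L^{\pm1},\sigma^{\pm1},\rho,G,1/\Delta,1/\epsilon$ and, in case (c), $1/\mu$. It does not otherwise depend on the dimension.*

See Appendix D.

**Dependence on $K$:** The weight on server noise drops to $\sqrt K$. No other regime pays for this, since $\Lambda_\star\le3L(\sigma_c^2/K+K\sigma_s^2)$.

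**Cut-layer impact:** The only coefficient that grows with $K$ is the cross-cut curvature $\chi$. Curvature within either block is not amplified.

**Server-side noise:** Suppose the server has $d_s$ parameters and adds independent $\mathcal N(0,\epsilon\sigma^2I/d_s)$ noise to each of its gradients. Then $\sigma^2$ grows by a factor $1+\epsilon$ and Assumption 4.3 holds. By (c), the noise term no longer grows with $K$. The stepsize threshold then depends polynomially on $d_s$.

### 4.3 Lower Bound for SFL-V2

The gain $J_H$ is attained for every nonsingular Hessian and every stable direction.

**Theorem 4.7 (Lower bound).** *Fix $K\ge2$, $p\ge1$, $\Delta>0$ and $\epsilon\in(0,1)$. Let $H$ be a nonsingular symmetric matrix, and let $v\ne0$ lie in the stable subspace. There are $\rho,\tau,\eta_1>0$ with the following property. Whenever $\eta\le\eta_1$ and $\tau/\eta\le T\le\eta^{-5}$, some instance with two additional client-side parameters and i.i.d. uniform samples $\xi\in\{\pm1\}$ satisfies*

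$$\mathcal G_T\ge(1-\epsilon)\Big(\frac{\Delta}{\eta T}+\frac{\eta J_H(v)}{2}\Big).\tag{10}$$

*The instance has these properties.*

1. *Its initial gap is at most $\Delta$, and its sample losses are $2\|H\|$-smooth.*
2. *Each $F^{(k)}$ is $\|H\|$-smooth, has gradient norm at most $\epsilon$, and has a $\rho$-Lipschitz Hessian. The constant $\rho$ depends only on $\epsilon,\Delta,\|H\|$ and the dimension of $H$.*
3. *The gradient noise is $\xi(\sqrt KD^{-1/2}v+O(\eta))$, uniformly over points and clients.*
4. *If $H$ is a positive multiple of the identity, the $O(\eta)$ term is absent and $\nabla^2F$ is diagonal.*

See Appendix E. Combining the theorem with the examples in Sec. 5 gives the optimally tuned rate. Define

$$\mathcal R_T=\inf_{\eta>0}\ \sup\ \mathcal G_T,$$

where the supremum is over instances of any dimension that satisfy Assumptions 4.1–4.2.

**Corollary 4.8 (Tuned rate).** *Fix $K\ge2$, $p\ge1$, $L,\chi,\Delta,\sigma_c,\sigma_s$ and $G\ge3(\sigma_c+\sigma_s)$. For each $\epsilon\in(0,1)$ there is $\rho_0$, independent of $K$ and $p$, such that for every $\rho\ge\rho_0$ and all sufficiently large $T$,*

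$$(1-\epsilon)\sqrt{2\Delta\Lambda_{\rm lo}/T}\ \le\ \mathcal R_T\ \le\ (1+\epsilon)\sqrt{2\Delta\Lambda_{\rm hi}/T}.$$

*The constants are as follows.*

- *(a) In general, $\Lambda_{\rm lo}=\Lambda_\star/12$ and $\Lambda_{\rm hi}=3\Lambda_\star$.*
- *(b) If $\chi=L$ and $\sigma_c^2=K\sigma_s^2$, then $\Lambda_{\rm lo}=\Lambda_{\rm hi}=\kappa L\sigma^2$.*
- *(c) If the supremum is restricted by Assumption 4.3 with a fixed $\mu\in(0,\sigma_s]$, then $\Lambda_{\rm lo}=\Lambda_{\rm hi}=L\sigma^2$.*

See Appendix F.

## 5 Explicit Examples

Each example produces one part of $\Lambda_\star$. Examples 2 and 3 assume $\chi>0$.

**Example 1 (no coupling).** For $H=LI$, Eq. 3 gives $J_H(v)=L\|v\|^2$. One server coordinate with $v=\sigma_s$ has gain $L\sigma_s^2$. One client coordinate with $v=\sigma_c/\sqrt K$ has gain $L\sigma_c^2/K$.

**Example 2 (noise on both sides).** Take one coordinate on each side and $v=(\sigma_c/\sqrt K,\sigma_s)$. Let $H$ be $\chi$ times the reflection that exchanges the unit vectors along $D^{1/2}v$ and $D^{-1/2}v$. Then $\|H\|=\chi$, and $Av=\lambda v$ with $\lambda=\chi\|D^{1/2}v\|/\|D^{-1/2}v\|>0$. Hence

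$$J_H(v)=\lambda\|D^{-1/2}v\|^2=\chi\|D^{1/2}v\|\,\|D^{-1/2}v\|\ge\chi\sigma_c\sigma_s .$$

If $\sigma_c^2=K\sigma_s^2$, the quadratic is $\chi x_cx_s$ and the gain is exactly $\kappa\chi\sigma^2$.

**Example 3 (noise on the server).** Take one client coordinate, with unit vector $e$, and two server coordinates. Choose an orthonormal basis $u_1,u_2,u_3$ with $\langle u_i,e\rangle=1/\sqrt3$ for all $i$. Set

$$M=-10u_1u_1^\top+9u_2u_2^\top+u_3u_3^\top,\qquad A=\frac{\sqrt K\chi}{10}M,\qquad v=\sigma_s\frac{u_2-u_3}{\sqrt2}.$$

Then $v$ is stable and $v_c=0$. Since $e^\top Me=0$,

$$H=D^{-1/2}AD^{-1/2}=\frac{\chi}{10}\Big[K^{-1/2}M+(1-K^{-1/2})M_{\rm off}\Big],$$

where $M_{\rm off}=\frac12[M-(P_c-P_s)M(P_c-P_s)]$. Both $M$ and $M_{\rm off}$ have norm at most 10, so $\|H\|\le\chi$. Keeping only the client coordinate in Eq. 3 and rescaling time gives

$$J_H(v)\ge\frac{\sqrt K\chi\sigma_s^2}{5}\int_0^\infty\frac{(9e^{-9t}-e^{-t})^2}{6}\,dt=\frac{8}{75}\sqrt K\chi\sigma_s^2 .$$

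**Connection to Eq. 1.** Apply Theorem 4.7 to Example 3 with small $\epsilon$. Let $g^{(k)}$ be the identity and $f^{(k)}$ the sample loss. All assumptions of Anonymous (2027) then hold with $C_g=1$, $L_g=0$, $L_f=2\chi$ and $C_f=2\sigma_s$, so $L_F=8\chi$. Eq. 10 yields

$$\mathcal G_T\ge\eta\sqrt K\,L_FC_f^2/640.$$

Take $T=\lfloor\eta^{-5}\rfloor$ and let $\eta\to0$. It follows that the $K^2$ in Eq. 1 cannot be replaced by any $o(\sqrt K)$ factor. The cut-layer representation and its Jacobian have zero variance here, so low variability at the cut does not prevent growth in $K$.

## 6 Discussion and Conclusion

Under Assumptions 4.1–4.2, the small-stepsize noise term of SFL-V2 grows like $\sqrt K$ in the worst case. The growth requires both curvature across the cut and degenerate noise, and the server can remove the second condition on its own.

**Limitation 1 (assumptions).** We claim no upper bound when only gradients are Lipschitz. The polynomial governing $\eta_0$ has high degree and has not been optimized. The results do not settle the $\eta^2$ term of Eq. 1.

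**Limitation 2 (scope of the lower bound).** We treat constant stepsizes and the averaged criterion $\mathcal G_T$. The hard instance is chosen after $\eta$ and $T$. They enter through one slope and an $O(\eta)$ adjustment of the noise.

## 7 AI Disclosure

An AI system wrote this paper, including its proofs. The proofs have not been machine-checked, and no experiments were run.

## A ORGANIZATION OF THE APPENDIX

Appendices B–D establish the upper bound. Appendix E constructs the hard instances and can be read independently. Appendix F optimizes the stepsize.

## B PROOF OF LEMMA 4.4

*Proof.* Put $X=D^{-1/2}A_+D^{-1/2}$, $Y=D^{-1/2}A_-D^{-1/2}$ and $\lambda=\|X\|=\|D^{-1/2}A_+^{1/2}\|^2$. Then

$$J_H(v)\le2\lambda\int_0^\infty\|A_+^{1/2}e^{-tA_+}v\|^2dt\le\lambda\|v\|^2.$$

Assume $\lambda>0$, and take a unit vector $u$ with $Xu=\lambda u$. Since $YDX=0$, we have $YDu=0$. As $H=X-Y$,

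$$u^\top HDu=\lambda\beta,\qquad \beta:=u^\top Du=\|u_c\|^2+K\|u_s\|^2.$$

The three bounds in Eq. 4 follow in turn.

- We have $\|Du\|^2=(K+1)\beta-K=\kappa^2\beta^2-(\kappa\beta-\sqrt K)^2$. Thus $\lambda\beta\le L\|Du\|\le\kappa L\beta$.
- Expanding by blocks gives $\lambda\beta\le L\beta+(K+1)\chi\|u_c\|\|u_s\|\le(L+\kappa\chi)\beta$.
- The identity $YDu=0$ says that $Yu=-(K-1)YP_su$. Also $\|YP_s\|\le\|A_-P_s\|/\sqrt K$. Thus $\lambda=u^\top Hu+u^\top Yu\le L+\sqrt K\|A_-P_s\|$.

For Eq. 5, note that $J_H$ is a nonnegative quadratic form, so $J_H(v)\le2J_H(v_c)+2J_H(v_s)$. By Eq. 4 and $\kappa\le\sqrt K$, we have $J_H(v_s)\le(L+\sqrt K\chi)\|v_s\|^2$. Since $D\succeq I$,

$$J_H(v_c)\le v_c^\top A_+v_c=v_c^\top Av_c+v_c^\top A_-v-v_c^\top A_-v_s.$$

The first two terms are at most $L\|v_c\|^2$ and $\|v\|\|A_-v\|$. For the third, use $\|A_-v_c\|\le\|Av_c\|\le(L+\sqrt K\chi)\|v_c\|$. Adding these bounds and using $2\|v_c\|\|v_s\|\le\|v\|^2$ gives Eq. 5. □

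## C PROOF OF PROPOSITION 4.5

*Proof.* Let $S=I-D^{-1}$, so that $0\preceq S\preceq I$. Define

$$N_0=2\int_0^\infty e^{-2\delta t}e^{-tA_+}Se^{-tA_+}dt,\qquad N=N_0+2\delta^{-2}A_-+\nu I.$$

The bounds on $N$ follow from $0\preceq N_0\preceq\delta^{-1}I$ and $\|A\|\le KL$.

**Eq. 6.** Integrating the derivative of the integrand gives $\frac12(A_+N_0+N_0A_+)+\delta N_0=S$. Therefore

$$I-\tfrac12(AN+NA)=D^{-1}-\nu A+\Big[\delta N_0+\tfrac12(A_-N_0+N_0A_-)+2\delta^{-2}A_-^2\Big].$$

Since $\delta N_0\succeq\delta^2N_0^2$, the bracket dominates $(\delta N_0+A_-/(2\delta))^2\succeq0$. Finally, $\nu A\preceq(\epsilon/K)I\preceq\epsilon D^{-1}$.

**Eq. 7.** Let $\|v\|=1$ and $a=\|A_-v\|$. The definition of $S$ gives

$$v^\top A_+N_0A_+v\ge v^\top A_+^2(A_++\delta I)^{-1}v-J_H(v)\ge v^\top A_+v-\delta-J_H(v).$$

Because $e^{-tA_+}A_-=A_-$, we have $A_+N_0A_-=2A_+(A_++2\delta I)^{-1}SA_-$. Hence $|v^\top A_+N_0A_-v|\le2a$. Expanding $ANA$ and dropping nonpositive terms yields

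$$v^\top(A-ANA)v\le J_H(v)+\delta+4a-2\delta^{-2}v^\top A_-^3v.$$

Jensen's inequality gives $v^\top A_-^3v\ge a^3$. Eq. 7 now follows from $6a-a^3/\delta^2\le4\sqrt2\,\delta<6\delta$.

**Eq. 8.** Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Apply this to $A^2$ and $A'^2$, using $A_\pm=\frac12((A^2)^{1/2}\pm A)$ and $\|A-A'\|\le2KL$. We obtain

$$\|A_\pm-A'_\pm\|\le(2KL\|A-A'\|)^{1/2}.$$

Duhamel's formula gives $\|e^{-tA_+}-e^{-tA'_+}\|\le t\|A_+-A'_+\|$. Thus $\|N_0-N_0'\|\le\delta^{-2}\|A_+-A_+'\|$, and Eq. 8 follows. □

## D PROOF OF THEOREM 4.6

The corrector is only known to be Hölder continuous, so we treat a long block of iterations as a single step. Steps 1–2 bound the noise cost and expand the potential. Steps 3–4 analyze one block, and Step 5 sums over blocks.

*Proof.* **Preliminaries.** It suffices to take $\epsilon<1/4$ and prove Eq. 9 with $1+O(\epsilon)$ in place of $1+\epsilon$, with an absolute implied constant. The letter $C$ denotes quantities bounded by a polynomial in the parameters listed in the theorem.

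Let $\Phi(w)=F(D^{1/2}w)$, $\gamma(w)=\nabla\Phi(w)$ and $A(w)=\nabla^2\Phi(w)$. Then $\|\gamma\|\le\sqrt KG$, $\|A\|\le KL$, and $A$ is $K^{3/2}\rho$-Lipschitz. Also $\gamma^\top D^{-1}\gamma=\|\nabla F\|^2$.

With $w_t=D^{-1/2}\hat x_t$, Eq. 2 becomes $w_{t+1}=w_t-\eta(\gamma(w_t)+e_t+n_t)$, where

$$e_t=\frac{D^{1/2}}K\sum_k\big(\nabla F^{(k)}(y_t^{(k)})-\nabla F^{(k)}(\hat x_t)\big),\qquad n_t=\frac{D^{1/2}}K\sum_k\big(z_t^{(k)}-\nabla F^{(k)}(y_t^{(k)})\big).$$

The summands of $n_t$ are martingale differences in the client order. Conditionally on the past, $n_t$ is therefore centered, with

$$\mathbb E\|P_cn_t\|^2\le\sigma_c^2/K,\qquad \mathbb E\|P_sn_t\|^2\le\sigma_s^2.$$

Under Assumption 4.3, we also have $\mathbb En_tn_t^\top\succeq\mu^2P_s$.

Set $m=p\lceil\eta^{-7/8}\rceil$, $h=m\eta$ and $\theta=h^4$. For $\eta\le1$, we have $\eta\le h^8$ and $h\le2p\eta^{1/8}$. Any requirement $h\le1/C$ is thus an inverse-polynomial bound on $\eta$. We assume $h\le\min\{1,1/(2KL)\}$.

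**Step 1 (noise cost).** Fix a Hessian of $F$, and let $Q=A-ANA$. We choose $\delta$ so that, conditionally on the past,

$$\mathbb E\,n_t^\top Qn_t\le(1+\epsilon)\Lambda.\tag{11}$$

In all three cases $\Lambda\ge L\sigma^2$. In cases (a) and (b), Eq. 7, Lemma 4.4 and Cauchy–Schwarz bound the left side by $\Lambda+7\delta\sigma^2$. Take $\delta=\epsilon L/7$.

In case (c), put $a=\|A_-P_s\|$. Then $\mathbb E\,n_t^\top A_-^3n_t\ge\mu^2\operatorname{tr}(P_sA_-^3P_s)\ge\mu^2a^3$, by Jensen's inequality at a unit server vector attaining $a$. Eqs. 4 and 7 give

$$\mathbb E\,n_t^\top Qn_t\le(L+7\delta)\sigma^2+\sqrt K\sigma^2a-\frac{\mu^2a^3}{\delta^2}\le L\sigma^2+\Big(7+\frac{K^{3/4}\sigma}{\mu}\Big)\delta\sigma^2.$$

Take $\delta=\epsilon L/(7+K^{3/4}\sigma/\mu)$.

**Step 2 (the potential).** Let $\varphi(u)=u-u^2/(2\theta)$ on $[0,\theta]$, and $\varphi(u)=\theta/2$ for $u\ge\theta$. Let $N(w)$ be the corrector at $w$, and define

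$$V(w)=\Phi(w)-\varphi\big(\tfrac12\gamma(w)^\top N(w)\gamma(w)\big).$$

Then $\Phi-\theta/2\le V\le\Phi$. Fix $w$, let $\gamma,A,N,Q$ denote values at $w$, and put $\alpha=\varphi'(\frac12\gamma^\top N\gamma)\in[0,1]$. We claim that, for all $d$,

$$V(w+d)-V(w)\le\langle(I-\alpha AN)\gamma,d\rangle+\tfrac12d^\top Qd+C(R_1+R_2+R_3),\tag{12}$$

where

$$\begin{aligned}
R_1&=\min\{\|\gamma\|^2,\theta\}\,\|d\|^{1/2},\\
R_2&=\big(\sqrt\theta+\|d\|^{1/2}+\|d\|\big)\|d\|^2,\\
R_3&=\min\big\{1,(\|\gamma\|^2+\|d\|^2)/\theta\big\}\,\|d\|^2 .
\end{aligned}$$

Write $\gamma(w+d)=\gamma+q$, so that $\|q\|\le C\|d\|$ and $\|q-Ad\|\le C\|d\|^2$.

First replace $N(w+d)$ by $N$ in $V(w+d)$. Both matrices dominate $\nu I$, so nothing changes unless $\|\gamma+q\|^2\le2\theta/\nu$. By Eq. 8, the change is at most $C\min\{\|\gamma+q\|^2,\theta\}\|d\|^{1/2}\le C(R_1+R_2)$.

Next put $u(r)=\frac12(\gamma+rq)^\top N(\gamma+rq)$. Cauchy–Schwarz gives $u'(r)^2\le2u(r)\,q^\top Nq$. The function $\varphi\circ u$ is continuously differentiable and piecewise polynomial. Its second derivative is thus at least $(1-3\min\{1,u/\theta\})\,q^\top Nq$ almost everywhere. Integrating twice,

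$$\varphi(u(1))\ge\varphi(u(0))+\alpha\gamma^\top Nq+\tfrac12q^\top Nq-CR_3.$$

Replacing $q$ by $Ad$ costs at most $CR_2$, because $\alpha\|\gamma\|\le\sqrt{2\theta/\nu}$. The second-order Taylor expansion of $\Phi$ has error at most $C\|d\|^3$. This proves Eq. 12.

**Step 3 (motion in a block).** Let $t$ be a multiple of $m$, and condition on the past at time $t$. Put

$$\gamma=\gamma(w_t),\qquad \beta=h\|\gamma\|+\sqrt{h\eta},\qquad \mathcal E=h(\|\gamma\|^2+\eta).$$

Then

$$\beta\le Ch,\qquad \beta^2\le2\mathcal E,\qquad h\|\gamma\|\beta\le2\sqrt h\,\mathcal E.\tag{13}$$

For $i\le m$, write $d_i=w_{t+i}-w_t=-i\eta\gamma-M_i-r_i$, where

$$M_i=\eta\sum_{j<i}n_{t+j},\qquad r_i=\eta\sum_{j<i}\big(\gamma(w_{t+j})-\gamma+e_{t+j}\big).$$

Time $t$ is a synchronization time, so $\|y_{t+j}^{(k)}-\hat x_{t+j}\|_{L^4}\le(2p+K)\eta G$. Hence $\|e_{t+j}\|_{L^4}\le C\eta$.

Martingale differences $\zeta_j$ in a Hilbert space satisfy $\|\sum_j\zeta_j\|_{L^4}\le3(\sum_j\|\zeta_j\|_{L^4}^2)^{1/2}$ (Burkholder, 1988). Thus $\|M_i\|_{L^4}\le C\sqrt{h\eta}$. Also $\|r_i\|_{L^4}\le hKL\max_j\|d_j\|_{L^4}+Ch\eta$. Since $hKL\le1/2$, we conclude that

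$$\max_{i\le m}\|d_i\|_{L^4}\le C\beta,\qquad \|r_m\|_{L^4}\le Ch\beta.\tag{14}$$

**Step 4 (descent in a block).** Take expectations in Eq. 12 with $w=w_t$ and $d=d_m$.

*Linear term.* By Eq. 6 and $I\succeq D^{-1}$, we have $\gamma^\top(I-\alpha AN)\gamma\ge(1-\epsilon)\|\nabla F(\hat x_t)\|^2$. The martingale contributes zero. The term $r_m$ contributes at most $Ch\|\gamma\|\beta\le C\sqrt h\,\mathcal E$.

*Quadratic term.* Orthogonality and Eq. 11 give $\mathbb EM_m^\top QM_m\le(1+\epsilon)h\eta\Lambda$. Replacing $-M_m$ by $d_m$ costs at most $C(h\|\gamma\|+h\beta)\beta\le C\sqrt h\,\mathcal E$.

*Remainders.* Since $\min\{\|\gamma\|^2,\theta\}\|\gamma\|^{1/2}\le\theta^{1/4}\|\gamma\|^2$,

$$\mathbb ER_1\le C\big(h^{1/2}\theta^{1/4}+(h\eta)^{1/4}\big)\|\gamma\|^2\le C\sqrt h\,\mathcal E.$$

Eqs. 13–14 give $\mathbb ER_2\le C\sqrt h\,\mathcal E$. For $R_3$ there are two cases.

- If $\|\gamma\|^2\ge\eta/h$, then $\beta\le2h\|\gamma\|$, so $\mathbb ER_3\le C\beta^2\le Ch\mathcal E$.
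- Otherwise $\|\gamma\|^2+\beta^2\le5h^7$, so $\mathbb ER_3\le C\theta^{-1}(\|\gamma\|^2+\beta^2)\beta^2\le Ch^3\mathcal E$.

Put $g=\|\nabla F(\hat x_t)\|$. Since $\|\gamma\|^2\le Kg^2$ and $\Lambda\ge L\sigma^2$, an inverse-polynomial bound on $h$ makes each total error of the form $C\sqrt h\,\mathcal E$ at most $\epsilon h(g^2+\eta\Lambda)$. Therefore

$$\mathbb EV(w_{t+m})\le V(w_t)-(1-2\epsilon)hg^2+(1+3\epsilon)h\eta\Lambda/2.\tag{15}$$

Smoothness and Eqs. 13–14 also give

$$\eta\sum_{i<m}\mathbb E\|\nabla F(\hat x_{t+i})\|^2\le h(g+C\beta)^2\le(1+\epsilon)hg^2+\epsilon h\eta\Lambda.\tag{16}$$

**Step 5 (summation).** Sum Eqs. 15–16 over $\lceil T/m\rceil$ blocks, continuing the run past $T$ if necessary. This gives

$$\eta T\,\mathcal G_T\le(1+O(\epsilon))\Big(\Delta+\frac\theta2+\frac{(\eta T+h)\eta\Lambda}{2}\Big).$$

A last inverse-polynomial restriction ensures $\theta+h\eta\Lambda\le\epsilon\Delta$. Dividing by $\eta T$ proves the theorem. □

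## E PROOF OF THEOREM 4.7

Step 1 finds noise vectors that never excite the unstable modes. They depend on the local step, but only at order $\eta^2$. Step 2 uses this to realize them with i.i.d. samples, by letting client drift serve as a clock. Steps 3–4 compute the resulting gradients.

*Proof.* It suffices to take $\epsilon$ small and prove Eq. 10 with $1-O(\epsilon)$ in place of $1-\epsilon$, with an absolute implied constant. All other implied constants may depend on the fixed data, but not on $\eta$ or $T$.

**Step 1 (a linear system).** Run SFL-V2 with gradients $Hy+\xi n_{j,k}$, where $j\in\{0,\dots,p-1\}$ counts iterations since the last synchronization. We will choose $n_{j,k}=\sqrt KD^{-1/2}v_{j,k}$.

Let $Z$ list all client blocks and the server block. Let $\pi_kZ$ be the model seen by client $k$, and put $\pi=\frac1K\sum_k\pi_k$ and $B_k=\pi_k^\top H\pi_k$. Client $k$ performs the update

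$$Z\mapsto(I-\eta B_k)Z-\eta\xi\,\pi_k^\top n_{j,k}.$$

We have $\pi\pi_k^\top=D/K$ and $\pi\sum_kB_k=DH\pi$.

Let $W_i$ be the value of $D^{-1/2}\pi Z$ at the start of period $i$, with $W_0=0$. Multiplying out the updates of one period gives

$$W_{i+1}=\Pi W_i-\frac{\eta}{\sqrt K}\sum_{j,k}\xi_{i,j,k}\,R_{j,k}v_{j,k},\tag{17}$$

where the deterministic matrices satisfy

$$\Pi=I-\eta pA+O(\eta^2),\qquad R_{j,k}=I-\eta(p-1-j)A-\eta C_k+O(\eta^2).$$

The term $(p-1-j)A$ comes from the later iterations of the period. The matrix $C_k=KD^{-1/2}\pi\sum_{k'>k}B_{k'}\pi_k^\top D^{-1/2}$ comes from later clients in the same iteration and does not depend on $j$.

Let $E$ be the spectral projection of $(I-\Pi)/(\eta p)=A+O(\eta)$ for the eigenvalues with positive real part. It commutes with $\Pi$. Since $A$ is nonsingular, the contour integral formula gives $E=E_0+O(\eta)$, where $E_0$ is the orthogonal projection onto the stable subspace. Choose

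$$v_{j,k}=R_{j,k}^{-1}E\big(I-\eta(p-1-j)A\big)v .$$

Using $E_0v=v$ and $E_0Av=Av$, we obtain

$$R_{j,k}v_{j,k}\in\operatorname{range}E,\qquad v_{j,k}=Ev+\eta C_kv+O(\eta^2).$$

In particular, $v_{j,k}=v+O(\eta)$ and $n_{j,k}-n_{0,k}=O(\eta^2)$. If $H$ is a positive multiple of the identity, then $E=I$, and we instead take $v_{j,k}=v$. The range condition and these last two estimates still hold.

By Eq. 17, every $W_i$ lies in the range of $E$. Any $W$ in this range satisfies $\|W-E_0W\|=O(\eta)\|W\|$. With $\lambda$ the least positive eigenvalue of $A$, it follows for small $\eta$ that

$$\|\Pi W\|^2\le(1-\eta p\lambda)\|W\|^2\qquad(W\in\operatorname{range}E).\tag{18}$$

**Step 2 (the instance).** Add client-side scalars $a$ and $c$, start at the origin, and define

$$F^{(k)}(x,a,c;\xi)=F_H(x)-\Delta'\ell(a/a_0)-\zeta_kc+\xi\big[\langle n_{0,k},x\rangle+\langle\vartheta_k(c),s(x)\rangle\big].$$

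The ingredients are as follows.

*Truncated quadratic.* Fix a smooth even $q$ with $q(u)=u^2/2$ on $[-1,1]$, with $|q''|\le1$, and constant outside $[-5,5]$. Diagonalize $H=\sum_i\lambda_iu_iu_i^\top$, and put

$$F_H(x)=r^2\sum_i\lambda_i\,q(\langle u_i,x\rangle/r).$$

This function is $\|H\|$-smooth and equals $\frac12x^\top Hx$ for $\|x\|\le r$. Choose $r$ so that $|F_H|\le\epsilon\Delta$ and $\|\nabla F_H\|\le\epsilon/3$. Its Hessian is Lipschitz with constant $\rho=\|H\|\,\|q'''\|_\infty/r$.

*Slope.* Fix a smooth $\ell$ with $0\le\ell'\le1$, with $\ell(u)=u$ for $u\le1$, and constant for $u\ge1+\epsilon$. Put $\Delta'=(1-2\epsilon)\Delta$ and $a_0=\sqrt{\eta T\Delta'}$. This term adds at most $(1-\epsilon)\Delta$ to the gap. If $\tau$ is large, its first three derivatives are bounded by $\epsilon/3$, $\|H\|$ and $\rho$, respectively.

*Clock.* Since $K\ge2$, we can fix nonzero numbers $\zeta_k$ with sum zero and $|\zeta_k|\le\epsilon/3$. The clock terms cancel in $F$.

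*Noise adjustment.* Fix a smooth $\psi$ supported in $(-1/2,1/2)$, with $\psi(0)=1$ and $\psi'(0)=0$. Fix a smooth compactly supported map $s_1$ that equals the identity on the unit ball. Put

$$\vartheta_k(c)=\sum_{j=0}^{p-1}(n_{j,k}-n_{0,k})\,\psi\Big(\frac{c}{\eta\zeta_k}-j\Big),\qquad s(x)=\eta^{1/4}s_1(\eta^{-1/4}x).$$

For $i=0,1,2$, the $i$-th derivatives of $\vartheta_k$ and $s$ are $O(\eta^{2-i})$ and $O(\eta^{(1-i)/4})$, respectively. Thus $\langle\vartheta_k(c),s(x)\rangle$ has gradient $O(\eta)$ and Hessian $O(\eta^{1/4})$ everywhere.

Properties 1–4 of the theorem follow for small $\eta$.

**Step 3 (the run follows the linear system).** At $c=j\eta\zeta_k$, we have $\vartheta_k'(c)=0$ and $\vartheta_k(c)=n_{j,k}-n_{0,k}$. By induction, client $k$'s clock reads exactly $j\eta\zeta_k$ at local step $j$, and averaging resets it to zero. Hence the $x$-coordinates follow Step 1 as long as all query points satisfy $\|x\|\le\eta^{1/4}\le r$.

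By Eqs. 17–18, each $W_i$ is a sum of independent signs times deterministic vectors whose squared norms total $O(\eta)$. Therefore $\mathbb E\|W_i\|^4=O(\eta^2)$. Let $\Omega$ be the event that $\|W_i\|\le\eta^{1/3}$ for all $i\le T$. Hoeffding's inequality in each coordinate gives, for some $c_0>0$,

$$\mathbb P(\Omega^c)=O\big(\eta^{-5}e^{-c_0\eta^{-1/3}}\big)\to0.$$

On $\Omega$, all query points and averaged models of the linear system in period $i$ lie within $O(\eta)$ of $D^{1/2}W_i$. Their norms are below $\eta^{1/4}$ for small $\eta$, so the two runs coincide on $\Omega$.

**Step 4 (the gradients).** On $\Omega$, every iteration $t$ of period $i$ has $\nabla_xF(\hat x_t)=D^{-1/2}AW_i+O(\eta)$. Cauchy–Schwarz gives $\mathbb E[\|W_i\|^2\mathbf 1_{\Omega^c}]=o(\eta)$. Hence, uniformly in $t<T$,

$$\mathbb E\|\nabla_xF(\hat x_t)\|^2\ge\frac{\eta^2}{K}\sum_{l<i}\sum_{j,k}\big\|D^{-1/2}A\,\Pi^lR_{j,k}v_{j,k}\big\|^2-o(\eta).$$

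Since $v$ is stable, we can fix $t_0$ with

$$2\int_0^{t_0}\|D^{-1/2}Ae^{-uA}v\|^2du\ge(1-\epsilon)J_H(v)>0.$$

For $l\eta p\le t_0$, we have $\Pi^lR_{j,k}v_{j,k}=e^{-l\eta pA}v+O(\eta)$. If $i\eta p\ge t_0$, these terms form a Riemann sum, and for small $\eta$,

$$\mathbb E\|\nabla_xF(\hat x_t)\|^2\ge(1-2\epsilon)\,\eta J_H(v)/2.$$

This covers all but a fraction $(t_0+\eta p)/(\eta T)$ of the iterations. That fraction is at most $\epsilon$ when $\tau$ is large.

Finally, every client has $a=t\eta\Delta'/a_0\le a_0$ at the start of iteration $t\le T$. So $|\partial_aF(\hat x_t)|^2=\Delta'/(\eta T)$ throughout. Adding the two contributions proves Eq. 10. □

## F PROOF OF COROLLARY 4.8

*Proof.* **Upper bounds.** Use Theorem 4.6 with $\eta=\sqrt{2\Delta/(\Lambda_{\rm hi}T)}$, which is admissible for large $T$.

**Lower bounds for $\tau/T\le\eta\le T^{-1/5}$.** Apply Theorem 4.7 with a small accuracy $\epsilon'\le\min\{\epsilon,\sigma_s\}/10$, and use

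$$\frac{\Delta}{\eta T}+\frac{\eta J}{2}\ge\sqrt{\frac{2\Delta J}{T}}.$$

First build the two instances of Example 1, each with gap $\Delta/2$. Add them on disjoint parameters with independent samples. Their runs decouple and their values of $\mathcal G_T$ add, so the sum has $J=L\sigma^2$. It has six parameters and no cross-cut curvature, and it satisfies Assumption 4.3 with $\mu=\sigma_s$. This handles (c).

If $\chi>0$, also use Examples 2 and 3, with $v$ multiplied by $1-\epsilon'$. For large $T$, the $O(\eta)$ adjustment then fits within the variance bounds. All sample gradients have norm at most $G$, and the cross-cut curvature is at most $\|H\|\le\chi$. Example 2 handles (b). Case (a) follows from

$$\max\Big\{L\sigma^2,\ \chi\sigma_c\sigma_s,\ \tfrac1{10}\sqrt K\chi\sigma_s^2\Big\}\ge\frac{\Lambda_\star}{12}.$$

The radius $r$ in Appendix E can be chosen using only $\|H\|\le L$ and dimension at most three. So $\rho_0$ can be taken independent of $K$ and $p$.

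**Lower bounds for the remaining stepsizes.** Use one client parameter $a$ and one server parameter $b$, both started at zero, with sample loss

$$-\Delta'\ell\big(a/\sqrt{\tau\Delta'}\big)+\frac{\sigma_s^2}{L}\log\cosh\frac{Lb}{\sigma_s}+\xi\sigma_sb .$$

For large $\tau$ and $\rho_0\ge L^2/\sigma_s$, this instance belongs to all three classes.

If $\eta T\le\tau$, then $a$ stays on the linear part of the slope, so $\mathcal G_T\ge\Delta'/\tau$.

If $\eta\ge T^{-1/5}$, the last server update of each iteration adds an independent $\pm\eta\sigma_s$. Thus $|b|\ge\eta\sigma_s$ with probability at least $1/2$ after every iteration, and

$$\mathcal G_T\ge\frac{T-1}{2T}\,\sigma_s^2\tanh^2\big(LT^{-1/5}\big).$$

Both bounds eventually exceed any fixed multiple of $T^{-1/2}$, so every stepsize is covered. □
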